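# DIFFUSION NETWORKS, NESTED RECEPTIVE FIELDS, AND SPARSE FACTOR ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marks and Movellan (2001) proved that linear restricted diffusion networks have the same observable distributions as factor analyzers. In their theorem every hidden unit is connected to every observable unit. The equivalence is known to survive when the receptive fields of the hidden units form a hierarchy. In this paper we prove a converse: after removable zeros are filled in by a simple merging rule, the two models are equivalent if and only if any two fields are nested or disjoint. This holds outside an explicit exceptional family. In particular it holds under the standard counting rule for identifiability, and whenever all fields have the same size. When the criterion fails, the worst-case total variation error of the feedforward model is 1, even with arbitrary independent non-Gaussian sources. We also show that imitating locally connected networks on images with $n$ pixels takes $\Theta(n^{3/2})$ feedforward connections, although the networks themselves have $O(n)$.

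## 1. INTRODUCTION

Marks and Movellan (2001) compared a feedback model, the linear restricted diffusion network (RDN), with a feedforward model, factor analysis. Their main theorem says that, for a given number of hidden units, the two classes of observable distributions agree:

$$\mathcal D^o=\mathcal F^o. \tag{1}$$

The proof rotates the hidden units into one another, and so relies on complete connectivity between the layers. In convolutional networks and in confirmatory factor analysis, however, each hidden unit sees only a prescribed set of observable units, its receptive field.

The closest later result is that of Parshakova, Hastie and Boyd (2024). They showed that the inverse of a multilevel factor covariance has factors with the same sparsity, and their argument gives Equation 1 for hierarchical fields. Drton, Grosdos, Portakal and Sturma (2023) studied the dimension and equations of factor models with arbitrary fields. For models without hidden units, Khare and Rajaratnam (2012) characterized the zero patterns shared by a matrix, its Cholesky factor and the inverse of that factor. We know of no earlier converse to the hierarchical result. The difficulty is that other hidden units may compensate for a pair of partially overlapping fields, and sometimes they do.

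Our main result, Theorem 2, gives a polynomial-time criterion for Equation 1, valid outside an explicit exceptional family. When the criterion fails, two stronger statements hold. No linear model with independent sources and the same fields approximates the RDNs with any nontrivial uniform error bound. Also, no symmetric linear feedback architecture, however large or deep, has exactly the distributions of the factor model. We show by example that some exceptions are unavoidable. We then determine how many connections a feedforward model needs in order to imitate a locally connected RDN.

## 2. SPARSE DIFFUSION NETWORKS

A linear diffusion network evolves by $dX=-aX\,dt+\sqrt2\,dW$, where $W$ is Brownian motion and $a$ is symmetric and positive definite, written $a\succ0$. Its limit distribution is $N(0,a^{-1})$. Throughout, we identify a centered Gaussian with its covariance.

Let $V$ be the set of observable units, with $n=|V|$. Splitting $a$ into observable and hidden blocks gives

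$$\mathrm{Cov}(O)^{-1}=a_{oo}-a_{oh}a_{hh}^{-1}a_{oh}^T. \tag{2}$$

Let $G$ be an undirected graph on $V$ and finitely many hidden units. We write $\mathcal D_G$ for the class of observable limit distributions of networks whose connections lie in $G$. The diagonal of $a_{oo}$ is free, and $a\succ0$ exactly when $a_{hh}$ and the right side of Equation 2 are positive definite. Hence, for every diagonal matrix $\Delta$,

$$\Sigma\in\mathcal D_G,\quad \Sigma^{-1}+\Delta\succ0\quad\Longrightarrow\quad(\Sigma^{-1}+\Delta)^{-1}\in\mathcal D_G. \tag{3}$$

### 2.1. Wirings

A *wiring* is a list $\mathcal S=(S_1,\dots,S_m)$ of subsets of $V$, called *fields*, one for each hidden unit. We take $|S_j|\ge2$, since smaller fields affect only diagonal terms. Fields may repeat and are always counted with multiplicity. We write $+$ for concatenation, $kU$ for $k$ copies of $U$, and $\|\mathcal S\|=\sum_j|S_j|$ for the number of connections.

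Let $\mathbb R^S$ be the space of vectors in $\mathbb R^V$ that vanish outside $S$, and put

$$\Gamma(\mathcal S)=\Big\{\sum_j c_jc_j^T:\ c_j\in\mathbb R^{S_j}\Big\}. \tag{4}$$

In an RDN with wiring $\mathcal S$, the blocks $a_{oo}$ and $a_{hh}$ are diagonal and column $j$ of $a_{oh}$ lies in $\mathbb R^{S_j}$. By Equation 2, the observable distributions of these networks form the class

$$\mathcal D(\mathcal S)=\{(D-M)^{-1}:\ D\text{ diagonal},\ M\in\Gamma(\mathcal S),\ D-M\succ0\}. \tag{5}$$

## 3. SPARSE FACTOR ANALYSIS

The feedforward model with wiring $\mathcal S$ is

$$O=\sum_j c_jH_j+Z,\qquad c_j\in\mathbb R^{S_j}, \tag{6}$$

where the sources $H_j$ and the coordinates of the noise $Z$ are mutually independent. Standard Gaussian sources and centered Gaussian noise give sparse factor analysis:

$$\mathcal F(\mathcal S)=\{\Psi+M:\ \Psi\succ0\text{ diagonal},\ M\in\Gamma(\mathcal S)\}. \tag{7}$$

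In this notation Equation 1 reads $\mathcal D(mV)=\mathcal F(mV)$.

Let $\mathcal I(\mathcal S)\supseteq\mathcal F(\mathcal S)$ be the class obtained when the sources and noise coordinates may have arbitrary laws, with no moment assumptions. It includes independent component analysis, with or without noise. We measure how well a feedforward wiring $\mathcal T$ imitates a feedback wiring $\mathcal S$ by

$$\mathrm{gap}(\mathcal S,\mathcal T)=\sup_{p\in\mathcal D(\mathcal S)}\ \inf_{q\in\mathcal I(\mathcal T)}\ \sup_E|p(E)-q(E)|, \tag{8}$$

where $E$ ranges over Borel sets. The gap lies in $[0,1]$.

## 4. NESTED RECEPTIVE FIELDS

In this section we give the sufficient condition for equivalence. Two sets *cross* if they intersect and neither contains the other. A wiring is *laminar* if no two fields cross.

Some crossings can be removed. If $S\subsetneq U$ are fields and $U$ occurs at least $|U\setminus S|$ times, a *merge* replaces one copy of $S$ by $U$. A wiring is *reduced* if no merge is possible. Each merge adds a connection, so at most $mn$ merges, in any order, lead to a reduced wiring $\mathcal S^*$. We call it a *reduction* of $\mathcal S$. For example, $(V,V\setminus\{1\},V\setminus\{2\})$ reduces to $3V$.

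The first lemma uses the classical rotation of loadings to triangular form (Anderson & Rubin, 1956).

**Lemma 1:** *A merge leaves $\Gamma(\mathcal S)$, and hence $\mathcal D(\mathcal S)$ and $\mathcal F(\mathcal S)$, unchanged.*

**Proof:** Let $k=|U\setminus S|$. It suffices to show $\Gamma((k+1)U)\subseteq\Gamma(kU+S)$. If $C$ has $k+1$ columns in $\mathbb R^U$, some unit vector $x$ makes $Cx$ vanish on $U\setminus S$. Complete $x$ to an orthogonal matrix $Q$. Then $CQ$ has a column in $\mathbb R^S$, and $(CQ)(CQ)^T=CC^T$. $\square$

The second lemma is the recursive step of Parshakova et al. (2024), applied to one hidden unit at a time.

**Lemma 2:** *If every field of $\mathcal S$ is contained in $U$ or disjoint from $U$, then*

$$\mathcal D(\mathcal S+U)=\{A+cc^T:\ A\in\mathcal D(\mathcal S),\ c\in\mathbb R^U\}. \tag{9}$$

**Proof:** The inverses of the members of $\mathcal D(\mathcal S+U)$ are the matrices $A^{-1}-ww^T$ with $A\in\mathcal D(\mathcal S)$, $w\in\mathbb R^U$ and $w^TAw<1$. Each such $A$ is block diagonal with respect to $U$ and $V\setminus U$, so it maps $\mathbb R^U$ onto itself. The Sherman–Morrison formula gives $(A+cc^T)^{-1}=A^{-1}-ww^T$ under the mutually inverse substitutions

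$$w=\frac{A^{-1}c}{\sqrt{1+c^TA^{-1}c}},\qquad c=\frac{Aw}{\sqrt{1-w^TAw}}.\qquad\square$$

**Theorem 1:** *If $\mathcal S$ is laminar, or becomes laminar after merges, then $\mathcal D(\mathcal S)=\mathcal F(\mathcal S)$.*

**Proof:** By Lemma 1 we may assume that $\mathcal S$ is laminar. For the empty wiring, both classes consist of the positive diagonal matrices. Add the fields in order of increasing size and apply Lemma 2 each time. $\square$

## 5. SPARSE FACTOR ANALYSIS AND SPARSE DIFFUSION NETS

In this section we prove the converse. Call a field $U$ *crowded* if it contains more than $|U|/2$ fields, counting itself. Call a wiring *exceptional* if it has crossing fields $S,S'$ whose union lies in at least $|S\cup S'|$ fields, one of which is crowded.

Laminar wirings are never exceptional. Either of the following conditions also ensures that no reduction of $\mathcal S$ is exceptional.

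- **No field is crowded.** Merges preserve this, since they create no new set and never increase the number of fields inside a set. The condition follows from the standard counting rule that any $r\ge1$ fields cover at least $2r+1$ units (Sato, 1992; Hosszejni & Frühwirth-Schnatter, 2022).
- **No field is a proper subset of another.** This covers convolutional wirings with one patch size and any number of channels.

We need two lemmas. The first shows that a feedforward model can concentrate near a subspace only if enough of its sources can point along that subspace. A related principle, that strongly dependent variables need a common ancestor, appears in Steudel and Ay (2015).

**Lemma 3:** *Let $\Sigma_t\in\mathcal D(\mathcal S)$ converge, as $t\to\infty$, to a matrix with range $R$. Suppose that $R$ contains no coordinate vector, and that fewer than $\dim R$ fields $T$ of $\mathcal T$ satisfy $\mathbb R^T\cap R\ne\{0\}$. Then $\mathrm{gap}(\mathcal S,\mathcal T)=1$.*

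**Proof:** Regard the noise coordinates as further sources with singleton fields. After rescaling the sources, any $q\in\mathcal I(\mathcal T)$ is the law of $O=\sum_{j=1}^Nc_jH_j$ with unit vectors $c_j\in\mathbb R^{T_j}$.

Call $j$ *transversal* if $\mathbb R^{T_j}\cap R=\{0\}$. Let $\pi$ be the orthogonal projection onto $R^\perp$. By compactness there is $\gamma>0$, independent of $q$, such that $\|\pi c_j\|\ge\gamma$ for all transversal $j$. Fix $\eta,\delta\in(0,1)$ and put

$$\Omega=\{x:\|\pi x\|\le\gamma\delta/2\},\qquad Y_j=\{y:\Pr(|H_j-y|\le\delta)\ge\eta\}.$$

Points of the closed set $Y_j$ that are more than $2\delta$ apart correspond to disjoint events. Hence $Y_j$ is covered by at most $1/\eta$ intervals of length $4\delta$.

Let $j$ be transversal and condition on all other sources. The values of $H_j$ that put $O$ in $\Omega$ form a set of diameter at most $\delta$. If this set contains a point outside $Y_j$, then by independence its probability is less than $\eta$. Therefore

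$$\Pr(O\in\Omega,\ H_j\notin Y_j)\le\eta. \tag{10}$$

Fewer than $\dim R$ indices are not transversal, so some unit vector $u\in R$ is orthogonal to all of their $c_j$. When $H_j\in Y_j$ for every transversal $j$, the number $u^TO$ therefore lies in a fixed union $Y$ of at most $\eta^{-N}$ intervals of length $4N\delta$. By Equation 10, the set $E=\{x\in\Omega:u^Tx\notin Y\}$ satisfies $q(E)\le N\eta$.

Now let $p_t=N(0,\Sigma_t)$. There is $\lambda>0$ such that $v^T\Sigma_tv\ge\lambda^2$ for all unit vectors $v\in R$ and all large $t$. The density of $u^Tx$ under $p_t$ is then at most $1/\lambda$. Also $\pi\Sigma_t\pi\to0$, so $p_t(\Omega)\ge1-\eta$ for large $t$. Neither threshold on $t$ depends on $q$. Thus, for one sufficiently large $t$ and every $q$,

$$p_t(E)-q(E)\ge1-(N+1)\eta-4N\delta\eta^{-N}/\lambda.$$

The right side is a lower bound on the gap. Let $\delta\to0$ and then $\eta\to0$. $\square$

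The second lemma constructs such a subspace from a crossing.

**Lemma 4:** *If $\mathcal S$ is reduced, not laminar and not exceptional, then $\mathrm{gap}(\mathcal S,\mathcal S)=1$.*

**Proof:**

*Step 1: a largest cluster of crossings.* Join two fields when they cross. Among the connected components with at least two members, choose a component $\mathcal R$ whose union $B$ has the most elements. The members of $\mathcal R$ are proper subsets of $B$. Two facts will be used repeatedly.

(i) *No field crosses $B$.* Suppose that a field $K$ outside $\mathcal R$ meets some $S\in\mathcal R$. If $K\subseteq S$, then $K\subseteq B$. Otherwise $K\supseteq S$. Any $S'$ crossing $S$ then meets $K$ and does not contain it, so $S'\subseteq K$. By connectedness, $B\subseteq K$.

(ii) *A field with at least $|B|$ elements crosses no field.* Otherwise its component would have a larger union.

Let $\mathcal C$ be the list of fields containing $B$, and let $h$ be its length. By (ii), $\mathcal C$ is a chain. Define another list $\mathcal H$ as follows.

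- If $h<|B|$, then $\mathcal H$ is empty.
- If $h\ge|B|$, then $\mathcal H$ consists of all fields $K$, disjoint from $B$, such that $K\subseteq P$ and $|K|>|P|/2$ for some $P\in\mathcal C$.

In the second case no member of $\mathcal C$ is crowded, since otherwise a crossing pair in $\mathcal R$ would make $\mathcal S$ exceptional. Every $K\in\mathcal H$ satisfies $|K|>|P\setminus K|\ge|B|$.

Put $\mathcal K=B+\mathcal C+\mathcal H$, where $B$ is an additional member even if it already occurs in $\mathcal C$. By (i) and (ii), $\mathcal K$ is laminar and none of its members crosses a field.

*Step 2: a counting inequality.* Call a set *spare* if it is a singleton, or a field that is not in $\mathcal C+\mathcal H$. By (i), a spare field is a proper subset of $B$ or is disjoint from $B$. Let $k(U)$ be the number of members of $\mathcal K$ contained in $U$. We claim that

$$|U\setminus S|\ge k(U)\qquad\text{for all }U\in\mathcal K\text{ and all spare }S. \tag{11}$$

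Since $\mathcal S$ is reduced, for fields $K'\subsetneq K$ the number $|K\setminus K'|$ exceeds the multiplicity of $K$. Summing over the distinct sets in a chain of fields $S\subsetneq K_1\subseteq\dots\subseteq K_r$, belonging to distinct hidden units, gives

$$|K_r\setminus S|\ge r+1. \tag{12}$$

Suppose first that $U\supseteq B$. We need only treat spare fields, because a singleton removes no more from $U$ than a member of $\mathcal R$ does. If $U$ is not a field, then $U=B$ and $k(U)=1$, and the claim is clear. So let $U\in\mathcal C$. When $h\ge|B|$ we have $k(U)\le|U|/2$, because $U$ is not crowded and $k(U)$ omits the members of $\mathcal R$ while adding only $B$. There are four cases.

1. Suppose $S\subsetneq B$ and $U$ contains no member of $\mathcal H$. Apply Equation 12 to the $k(U)-1$ members of $\mathcal C$ inside $U$.
2. Suppose $S\subsetneq B$ and $U$ contains some $K\in\mathcal H$. Then $h\ge|B|$, and $S$ is smaller than $K$ and disjoint from it. Hence $|U\setminus S|>|U|/2\ge k(U)$.
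3. Suppose $S\cap B=\emptyset$ and $h<|B|$. Then $|U\setminus S|\ge|B|\ge h+1\ge k(U)$.
4. Suppose $S\cap B=\emptyset$ and $h\ge|B|$. Either $S$ misses $U$, or it lies in $U$, in which case $|S|\le|U|/2$ because $S\notin\mathcal H$. Hence $|U\setminus S|\ge|U|/2\ge k(U)$.

Suppose next that $U\in\mathcal H$. Let $P$ be the smallest member of $\mathcal C$ that meets $U$. Then $U\subseteq P$. Any member $K$ of $\mathcal K$ inside $U$ belongs to $\mathcal H$, and every member of $\mathcal C$ containing $K$ contains $P$. Thus $|K|>|P|/2$. These members therefore intersect pairwise and form a chain. Its least element $K_0$ satisfies

$$k(U)\le|P|/2<|K_0|.$$

If $S$ is a singleton or misses $K_0$, then $|U\setminus S|\ge|K_0|-1\ge k(U)$. If $S$ is a field properly contained in $K_0$, Equation 12 applies. Finally, a spare field cannot contain $K_0$: it would be disjoint from $B$, hence contained in $P$, hence a member of $\mathcal H$. This proves Equation 11.

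*Step 3: the subspace.* Fix a spare set $S$ and a sublist $\mathcal J$ of $\mathcal K$. The distinct maximal sets of $\mathcal J$ are disjoint. Summing Equation 11 over them shows that the union of $\mathcal J$ has at least as many elements outside $S$ as $\mathcal J$ has members. By Hall's marriage theorem, the sets $U\setminus S$, for $U\in\mathcal K$, have distinct representatives.

Let $C$ be a matrix with one column $c_U\in\mathbb R^U$ for each member $U$ of $\mathcal K$. The representatives select a maximal minor of $C$ that uses no row in $S$ and is a nonzero polynomial in the free entries. There are finitely many spare sets, so we can choose $C$ with all these minors and all free entries nonzero. After rescaling rows, the column of the additional member $B$ is the indicator vector $\mathbf 1_B$.

Let $R$ be the column space of $C$. Then $R\cap\mathbb R^S=\{0\}$ for every spare $S$. Moreover $\dim R$ is the length of $\mathcal K$, which is one more than the number of fields that are not spare.

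*Step 4: the networks.* Write $I_S$ for the coordinate projection onto $\mathbb R^S$, and set

$$\Lambda=I_{V\setminus B}+\sum_{S\in\mathcal R}\big(|S|\,I_S-\mathbf 1_S\mathbf 1_S^T\big),\qquad A_t=(I+t\Lambda)^{-1}. \tag{13}$$

Each term of $\Lambda$ is positive semidefinite. A vector lies in the kernel of $\Lambda$ exactly when it vanishes outside $B$ and is constant on each member of $\mathcal R$. By connectedness, the kernel is spanned by $\mathbf 1_B$. Thus $A_t\in\mathcal D(\mathcal R)$ for $t>0$, and $A_t\to\mathbf 1_B\mathbf 1_B^T/|B|$.

Append the members of $\mathcal C+\mathcal H$ to $\mathcal R$ in order of increasing size. Each has at least $|B|$ elements and crosses no field, so Lemma 2 applies at every step. Giving all other hidden units zero weights, we obtain

$$\Sigma_t=A_t+\sum_{K\in\mathcal C+\mathcal H}c_Kc_K^T\in\mathcal D(\mathcal S).$$

The limit of $\Sigma_t$ has range $R$, and Lemma 3 finishes the proof. $\square$

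We can now state the main result.

**Theorem 2:** *Let $\mathcal S$ be a wiring with a reduction $\mathcal S^*$ that is not exceptional. The following are equivalent.*

*(a) $\mathcal S^*$ is laminar.*

*(b) $\mathcal F(\mathcal S)=\mathcal D(\mathcal S)$.*

*(c) $\mathcal F(\mathcal S)=\mathcal D_G$ for some graph $G$, with any number of hidden units and with lateral connections allowed.*

*(d) $\mathrm{gap}(\mathcal S,\mathcal S)<1$.*

*In particular, $\mathrm{gap}(\mathcal S,\mathcal S)$ is either 0 or 1.*

**Proof:**

[a ⇒ b]: This is Theorem 1.

[b ⇒ c]: Take $G$ to be the bipartite graph of $\mathcal S$.

[c ⇒ d]: Let $D-M\succ0$, with $D$ diagonal and $M\in\Gamma(\mathcal S)$. For $\epsilon>0$, the matrix $\epsilon I+\epsilon^2M$ belongs to $\mathcal F(\mathcal S)=\mathcal D_G$. Adding a diagonal matrix to its inverse gives

$$(\epsilon I+\epsilon^2M)^{-1}+D-\epsilon^{-1}I=D-M(I+\epsilon M)^{-1}. \tag{14}$$

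This tends to $D-M$, so it is positive definite for small $\epsilon$. By Equation 3, its inverse lies in $\mathcal D_G=\mathcal F(\mathcal S)$. Gaussians whose covariances converge to a nonsingular matrix converge in total variation. Hence the gap is 0.

[d ⇒ a]: Lemma 1 gives $\mathcal D(\mathcal S)=\mathcal D(\mathcal S^*)$. Also $\mathcal I(\mathcal S)\subseteq\mathcal I(\mathcal S^*)$, because merges only enlarge fields. Thus $\mathrm{gap}(\mathcal S^*,\mathcal S^*)\le\mathrm{gap}(\mathcal S,\mathcal S)<1$, and $\mathcal S^*$ is laminar by Lemma 4. $\square$

## 6. EXAMPLES

### 6.1. An exceptional wiring

The threshold $|U|/2$ in the definition of crowding cannot be raised to $|U|/2+4$. Split $V$ into halves $A$ and $B$ of size $p\ge6$, and let $S,S'$ be distinct subsets of $B$ of size $p-2$. With $\mathcal V=(p-1)V$, put

$$\mathcal S=\mathcal V+2A+B+S+S'.$$

This wiring is reduced, and $S$ crosses $S'$. Its only crowded field is $V$, which contains $|V|/2+4$ fields. We show that $\mathcal D(\mathcal S)=\mathcal F(\mathcal S)$ nevertheless.

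First observe that

$$\Gamma(\mathcal V+2A)\subseteq\Gamma(\mathcal V+A+B). \tag{15}$$

Indeed, as in Lemma 1, the $p+1$ columns can be rotated so that one vanishes on $A$. The rows indexed by $B$ still have rank at most $p-1$, so the other $p$ columns can be rotated so that one vanishes on $B$.

Using Equation 15, then Lemma 1, then Equation 15 with $A$ and $B$ exchanged, we get

$$\Gamma(\mathcal V+2A+3B)\subseteq\Gamma(\mathcal V+A+4B)=\Gamma(\mathcal V+A+2B+S+S')\subseteq\Gamma(\mathcal S).$$

The reverse inclusion is immediate. Since $\mathcal V+2A+3B$ is laminar, Theorem 1 gives the equality.

### 6.2. Locally connected networks

When equivalence fails, a feedforward model needs different fields. Let $V=\{0,\dots,L-1\}^d$, where $L\ge4$ is a power of two, so that $n=L^d$. Let $\mathcal P$ place $2^d$ hidden units on every $2\times\dots\times2$ patch. Then $\|\mathcal P\|\le4^dn$. Put $f_1(n)=n\log n$, and $f_d(n)=n^{2-1/d}$ for $d\ge2$.

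The upper bound below is nested dissection (George, 1973), and the same count occurs in the sparse inverse factorization of Tufo and Fischer (2001). Our contribution is the lower bound. It allows any number of sources, any source distributions and any fixed error below 1.

**Theorem 3:** *Fix $d$. There is a wiring $\mathcal T$, with as many hidden units as $\mathcal P$, such that $\mathcal D(\mathcal P)\subseteq\mathcal F(\mathcal T)$ and $\|\mathcal T\|=O(f_d(n))$. Conversely, every wiring $\mathcal T$ with $\mathrm{gap}(\mathcal P,\mathcal T)<1$ satisfies $\|\mathcal T\|=\Omega(f_d(n))$.*

**Proof:**

[Upper bound]: Enlarge each patch to the smallest dyadic cube containing it. The resulting wiring $\mathcal T$ is laminar, so $\mathcal D(\mathcal P)\subseteq\mathcal D(\mathcal T)=\mathcal F(\mathcal T)$. A cube of side $\ell$ receives only patches that straddle one of its $d$ midplanes, and there are at most $d\ell^{d-1}$ of these. There are $n/\ell^d$ such cubes, each with $\ell^d$ elements. Hence

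$$\|\mathcal T\|\le d\,2^dn\sum_{\ell=2,4,\dots,L}\ell^{d-1}=O(f_d(n)).$$

[Lower bound]: Let $R$ be the solution space of homogeneous linear equations, each involving a single patch. Then $R=\ker\Lambda$, where $\Lambda=\sum_U\Lambda_U$ and each $\Lambda_U$ is positive semidefinite and supported on the patch $U$. For large $\mu$, the matrix $\mu I_U-\Lambda_U$ is a sum of $|U|$ terms $ww^T$ with $w\in\mathbb R^U$. Since $U$ occurs $|U|$ times, $(I+t\Lambda)^{-1}\in\mathcal D(\mathcal P)$. These matrices converge to the projection onto $R$. Lemma 3 therefore gives the following.

$(*)$ *If every nonzero vector of $R$ has at least $s\ge2$ nonzero entries, then $\mathcal T$ has at least $\dim R$ fields of size at least $s$.*

For $d=1$ and $r\le n/2$, split $V$ into $r$ intervals of length at least $\lfloor n/r\rfloor$. Let $R$ consist of the vectors that are constant on each interval. By $(*)$, the $r$th largest field of $\mathcal T$ has at least $\lfloor n/r\rfloor$ elements. Summing over $r$ gives $\|\mathcal T\|\ge n\ln n-O(n)$.

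For $d\ge2$, write the points of $V$ as $(\alpha,\tau)$, with $\tau$ the last coordinate. Put $k=L/2$ and $g=\prod_{i<d}(1+z_i)$. To a polynomial $\phi(z_1,\dots,z_{d-1})$ of degree less than $k$ in each variable, associate the vector

$$x_{\alpha,\tau}=\begin{cases}\text{the coefficient of }z^\alpha\text{ in }\phi g^\tau,&\tau\le k,\\0,&\tau>k.\end{cases}$$

These vectors form a space $R$ of dimension $k^{d-1}$. It is defined by the vanishing of certain single entries, together with the equations

$$x_{\alpha,\tau}=\sum_{\beta\in\{0,1\}^{d-1}}x_{\alpha-\beta,\tau-1}\qquad(1\le\tau\le k),$$

in which terms with a negative index are omitted. Each equation involves a single patch.

A nonzero multiple of $g^\tau$ has at least $(\tau+1)^{d-1}$ terms. In one variable this is the classical lemma of Hajós. A root of order $\tau$ at $-1$ forces $\sum_i b_i(-1)^{e_i}e_i^{\,j}=0$ for $0\le j<\tau$, where the $b_iz^{e_i}$ are the terms. With at most $\tau$ terms, this Vandermonde system has only the zero solution. In several variables, expand in powers of $z_1$. At least $\tau+1$ coefficients are nonzero, and each is a multiple of $\prod_{1<i<d}(1+z_i)^\tau$, so induction applies.

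For $\tau\le k$, all exponents in $\phi g^\tau$ are less than $L$. Every nonzero vector of $R$ therefore has at least

$$\sum_{\tau=0}^k(\tau+1)^{d-1}\ge\max\Big(2,\frac{n}{d\,2^d}\Big)$$

nonzero entries. By $(*)$, $\|\mathcal T\|\ge(L/2)^{d-1}n/(d\,2^d)=\Omega(n^{2-1/d})$. $\square$

For ordinary images, the proof shows that at least $\sqrt n/2$ sources must each reach one eighth of the pixels.

Without the grid geometry the cost can be quadratic. Gallager (1963) showed that, for some $\rho>0$ and infinitely many $n$, there is an $(n/2)\times n$ zero-one matrix with six ones per row in which any set of at most $\rho n$ columns is independent modulo 2. Such columns are also independent over $\mathbb R$. Place six hidden units on the support of each row, for $18n$ connections in all. The argument for $(*)$, applied to the real kernel of the matrix, shows that for large $n$ any feedforward wiring with gap below 1 has at least $\rho n^2/2$ connections. For these networks the fully connected factor analyzer supplied by Equation 1 is optimal up to a constant factor.

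## 7. DISCUSSION

We characterized the wirings for which the theorem of Marks and Movellan holds, apart from the exceptional family. Up to merges they are exactly the hierarchies, and complete connectivity is the hierarchy with one level. For every other nonexceptional wiring the worst-case error is as large as possible, and non-Gaussian sources do not reduce it. Theorem 3 turns this difference into a sharp count of the connections that feedback saves.

Two questions remain open. We have not classified the exceptional wirings, and Section 6.1 shows that merges alone do not suffice for them. We do not know whether every class that is both feedforward and feedback equals the class of some laminar wiring. Also, our lower bounds use nearly singular covariances, so they do not determine the approximation error for networks with bounded condition number.

## References

Anderson, T. W. & Rubin, H. (1956). Statistical inference in factor analysis. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 5, pages 111–150.

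Drton, M., Grosdos, A., Portakal, I., & Sturma, N. (2023). Algebraic sparse factor analysis. arXiv:2312.14762.

Gallager, R. G. (1963). *Low-Density Parity-Check Codes*. Cambridge, MA: MIT Press.

George, A. (1973). Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis*, *10*(2), 345–363.

Hosszejni, D. & Frühwirth-Schnatter, S. (2022). Cover it up! Bipartite graphs uncover identifiability in sparse factor analysis. arXiv:2211.00671.

Khare, K. & Rajaratnam, B. (2012). Sparse matrix decompositions and graph characterizations. *Linear Algebra and its Applications*, *437*(3), 932–947.

Marks, T. K. & Movellan, J. R. (2001). Diffusion networks, product of experts, and factor analysis. In *Proceedings of the Third International Conference on Independent Component Analysis and Blind Signal Separation*.

Parshakova, T., Hastie, T., & Boyd, S. (2024). Fitting multilevel factor models. arXiv:2409.12067.

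Sato, M. (1992). A study of an identification problem and substitute use of principal component analysis in factor analysis. *Hiroshima Mathematical Journal*, *22*, 479–524.

Steudel, B. & Ay, N. (2015). Information-theoretic inference of common ancestors. *Entropy*, *17*(4), 2304–2327.

Tufo, H. M. & Fischer, P. F. (2001). Fast parallel direct solvers for coarse grid problems. *Journal of Parallel and Distributed Computing*, *61*(2), 151–177.
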